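\documentclass{article}
\usepackage[margin=1.17in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\DFBETA}{\mathrm{DFBETA}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Influence Diagnostics in High-dimensional Non-convex Learning:\\ Ultrametricity and a Random Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

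\begin{document}
\maketitle

\begin{abstract}
For convex M-estimators with $n\asymp d$, deleting a training point moves the weights by about $n^{-1/2}$, and the histogram of these influences is asymptotically deterministic. We determine what replaces this picture for global minimizers of non-convex risks, after a generic perturbation that changes the average risk by $o(1)$. For arbitrary models and data, under a finite-susceptibility condition, the minima whose \emph{total} loss is within $O(1)$ of the optimum form an ultrametric tree, and every subsequential limit of this tree is an explicit branching process. This is the ground-state version of Parisi's hierarchical picture. For classification under Gaussian design, we deduce the limit law of the histogram of influences. Either no sample moves the weights macroscopically, or the limiting histogram is random and, with positive probability, a positive fraction of the samples do. The second case occurs for steep sigmoid losses with noisy labels.
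\end{abstract}

\section*{Introduction}

When the training loss has many minima, what happens to the trained model if one sample is withdrawn? Write $\hat w$ for the minimizer of a risk built from $n$ samples in dimension $d$, and $\hat w_{(i)}$ for the minimizer once sample $i$ is deleted. The displacement is measured by $\DFBETA_i=n\|\hat w-\hat w_{(i)}\|^2$. For convex M-estimation with Gaussian design and $n\asymp d$, \citet{cui} shows that the DFBETAs are of order one and that their histogram concentrates. That work leaves open the case of non-convex landscapes, where influence diagnostics are widely used \citep{koh} and empirically fragile \citep{basu,bae}.

The difficulty is one of scale. A sample contributes $O(1)$ to a total loss of order $n$. Deleting it can hand the lead to a distant minimum, provided this minimum trails by $O(1)$. The law of the influences therefore depends on the number and positions of all minima in a window of bounded width, whereas the usual exact asymptotics resolve the total loss only up to $o(n)$. We describe this window. Our \textbf{main contributions}, stated for a generically perturbed risk and along subsequences, are as follows.
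\begin{itemize}[noitemsep]
\item For a general model and data distribution, the near-optimal weights are asymptotically ultrametric. Their excess losses and mutual distances converge to a branching process governed by one deterministic measure $\gamma$ (Theorem \ref{thm:tree}).
\item For non-convex classification under Gaussian design, we obtain the joint limit law of the leave-one-out displacements, and hence the limit law of their histogram (Theorem \ref{thm:law}).
\item This limiting histogram is deterministic if and only if $\gamma=0$ (Corollary \ref{cor}). We prove that $\gamma\neq0$ for steep sigmoid losses with noisy labels (Proposition \ref{prop:example}).
\end{itemize}

\subsection*{Related works}

\paragraph{High-dimensional M-estimation ---} The leave-one-out expansions of \citet{elkaroui}, on which \citet{cui} builds, rely on strong convexity. For non-convex losses, \citet{vilucchio} prove the replica-symmetric formula under a stability condition, and \citet{saeed} give conditions under which the landscape trivializes. \citet{zhou} study algorithmic thresholds when replica symmetry is broken. These works do not describe the effect of one sample on a global minimizer that has distant competitors.

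\paragraph{Low-lying states of spin glasses ---} At positive temperature, the hierarchical picture of \citet{mpv}, formalized by the cascades of \citet{ruelle}, is a theorem for generically perturbed models \citep{gg,arguin,panchenko}. At zero temperature, \citet{franz} and \citet{ledoussal} used it to predict the statistics of the states within $O(1)$ of the ground state and of the jumps between them. The positive-temperature theorems do not imply these predictions, since a Gibbs measure at fixed temperature lives at an energy of order $n$ above the ground state. Rigorous results on ground states mostly concern windows of width $o(n)$ or $\eps n$ \citep{auffinger,chl}. In narrower windows, \citet{ray} bound the number of distinct near-optima of several random problems, and \citet{subag} obtain a Poisson limit for the pure spherical $p$-spin model. To our knowledge, no general limit law was available in a bounded window.

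Our proof borrows the generic perturbation from the positive-temperature theory, and the duplication strategy for ultrametricity from \citet{panchenko}. There is no Gibbs measure here, and we replace Panchenko's invariance principle by a Cameron--Martin shift centered at a local minimum. A related conditioning on the location of a global optimum appears in \citet{taylor}.

\medskip
Section \ref{sec:main} states the two limit theorems, and Section \ref{sec:cons} draws their consequences for influence diagnostics. All proofs are in the appendices.

\section{High-dimensional asymptotics of leave-one-out fits}\label{sec:main}

\subsection{Setting}

Let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. The weights range over a compact subset $W$ of the unit ball of $\R^d$, and we write $D(w,w')=\|w-w'\|^2\in[0,4]$. The total training loss is
\[
L(w)=\sum_{i=1}^n\ell_i(w)+P(w),
\]
where the sample losses $\ell_i:W\to[0,1]$ are i.i.d.\ continuous functions and $P$ is a continuous penalty. We consider two models.

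\paragraph{Model I: arbitrary architecture and data ---} The law of $\ell_i$ is unrestricted, so it may be a bounded loss of a deep network. The penalty is $P(w)=P_0(w)-\kappa\sqrt n\ip{b_0,w}$, with $P_0$ deterministic, $\kappa>0$ fixed, and $b_0\sim\mathcal N(0,I_d)$ independent of the data. Weight decay towards a Gaussian initialization has this form.

\paragraph{Model II: classification under Gaussian design ---} Here $\ell_i(w)=\ell(y_i\ip{x_i,w})$ with $x_i\sim\mathcal N(0,I_d)$. The label $y_i\in\{\pm1\}$ is a fixed function of $\ip{\beta,x_i}$ and of independent noise, for a unit vector $\beta$. The fixed loss $\ell:\R\to[0,1]$ has two bounded continuous derivatives, and $\ell'<0$. The penalty is deterministic and otherwise arbitrary.

\medskip
Both models have the following two properties (Lemma \ref{lem:H}), where $b\sim\mathcal N(0,I_d)$ is independent of $L$.
\begin{enumerate}[label=(H\arabic*),noitemsep]
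\item \emph{Finite susceptibility:} $\E\min L-\E\min(L-\sqrt t\ip{b,\cdot})\le Ct$ for all $t\ge1$.
\item \emph{Self-averaging:} $\Var(\min(L+f))\le Cn$ for every deterministic continuous $f$.
\end{enumerate}

Exact symmetries, such as permutations of hidden units, can create arbitrary configurations of tied minima. We remove them by a small perturbation. Fix $s=s_n$ with $n^{1/4}\ll s\ll n^{1/2}$. Let $\xi_1,\xi_2,\dots$ be independent centered Gaussian fields, independent of $L$, with $\E\,\xi_p(w)\xi_p(w')=e^{-pD(w,w')}$. For $\theta=(\theta_p)_{p\ge-1}$ with entries in $[1,2]$, put
\begin{equation}\label{eq:h}
h(w)=s^2\big(\theta_{-1}\|w\|^2+\theta_0\ip{\beta,w}\big)+s\sum_{p\ge1}2^{-p}\theta_p\,\xi_p(w),\qquad R=L-h .
\end{equation}
Outside Model II, $\beta$ is any unit vector. Since $\E\sup|h|=O(s\sqrt d+s^2)=o(n)$, the average risk changes uniformly by $o(1)$. ``Almost every $\theta$'' refers to the product of uniform measures.

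For a set $S$ of samples, let $\hat w_{(S)}=\argmin_W(R-\sum_{i\in S}\ell_i)$, and let $\hat w=\hat w_{(\emptyset)}$. These minimizers are almost surely unique \citep[Lemma 2.6]{kim}. Our object of study is the histogram
\[
\hat\nu=\frac1n\sum_{i=1}^n\delta_{\DFBETA_i/n},\qquad \DFBETA_i/n=D(\hat w,\hat w_{(i)}).
\]

\subsection{Competing minima}

Let $G=R-\min R$ be the excess loss and $W_K=\{w\in W:G(w)\le K\}$. Every leave-one-out fit lies in $W_1$. To enumerate the competitors of $\hat w$ at a resolution $\delta>0$, define the \emph{$\delta$-list} by
\[
w^1=\hat w,\qquad w^{j+1}\in\argmin\{R(w): D(w,w^i)\ge\delta\text{ for all }i\le j\},
\]
continued for as long as the constraint set is non-empty.

The limit object is a random tree $\T$, built from a measure $\gamma$ on $(0,4]$ with $\int r\,\gamma(dr)<\infty$. Each individual $u\in\T$ has a birth time $t_u$ and a type $r_u$.
\begin{itemize}[noitemsep]
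\item The root has birth time $0$ and type $\infty$.
\item Each individual $u$ carries an independent Poisson process of intensity $dt\otimes\gamma(dr)$ on $(0,\infty)\times(0,4]$. A point $(t,r)$ gives a child with birth time $t_u+t$ and type $\min(r,r_u)$.
\item Each edge is labeled by the type of its child, and $D(u,v)$ is the largest label on the path from $u$ to $v$, with $D(u,u)=0$.
\end{itemize}
The individuals of type larger than $\delta$ form a subtree $\T_\delta$, whose size grows as a Yule process of rate $\gamma((\delta,4])$. We think of $\T$ as a Ruelle cascade seen from its lowest state, although the proofs use only the definition above.

\begin{theorem}[Law of the competing minima]\label{thm:tree}
Let $L$ be any random continuous function on $W$ satisfying (H1) and (H2). Every sequence of sample sizes has a subsequence along which, for almost every $\theta$, there is a deterministic measure $\gamma$ as above with the following properties.
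\begin{enumerate}[label=(\roman*)]
\item For every $K$, in probability,
\[
\sup_{w_1,w_2,w_3\in W_K}\Big(D(w_1,w_2)-\max\{D(w_1,w_3),D(w_2,w_3)\}\Big)\longrightarrow0 .
\]
\item Let $K>0$, and let $\delta>0$ satisfy $\gamma(\{\delta\})=0$. The array $(G(w^j),D(w^i,w^j))$, indexed by the elements of the $\delta$-list in $W_K$, converges in law to the array $(t_v,D(u,v))$, indexed in order of birth by the individuals of $\T_\delta$ born by time $K$.
\end{enumerate}
\end{theorem}

Thus excess loss plays the role of time, and $\gamma(dr)$ is the rate at which competitors of $\hat w$ first appear at squared distance $r$. For instance, the best weight vector at squared distance at least $\delta$ from $\hat w$ trails it by an asymptotically exponential amount, of rate $\gamma((\delta,4])$. The theorem also applies to mixed $p$-spin Hamiltonians in a Gaussian external field, which satisfy (H1) and (H2) for the same reasons as Model I.

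\subsection{Distribution of DFBETA influences}

In Model II, we can compute how a sample shifts the whole tree. Given numbers $q$, $m$ and $V\ge0$, define the Moreau envelope
\[
M(g)=\min_{r\in\R}\Big\{\ell(r)+\frac{(r-g)^2}{2V}\Big\},
\]
with $M=\ell$ if $V=0$. Conditionally on $\T$, let $g^1,g^2,\dots$ be independent copies of the \emph{margin field}
\begin{equation}\label{eq:field}
g_u=m\tau+Z_u,\qquad \E\,Z_uZ_v=q-m^2-\tfrac12D(u,v),
\end{equation}
where $\tau$ has the law of $y_1\ip{\beta,x_1}$ and $Z$ is an independent centered Gaussian field. For $k\ge1$ and $S\subset[k]=\{1,\dots,k\}$, set
\begin{equation}\label{eq:uS}
u_S=\argmin_u\Big\{t_u+\sum_{j\in[k]\setminus S}M(g^j_u)\Big\}.
\end{equation}
This denotes the common limit of all minimizing sequences in the completion of $\T$. We show that it exists almost surely.

\begin{theorem}[Law of the influences]\label{thm:law}
Consider Model II, along the subsequence of Theorem \ref{thm:tree}. For almost every $\theta$, there are deterministic $q$, $m$ and $V\ge0$ such that \eqref{eq:field} is a covariance and, for every $k$,
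\[
\big(D(\hat w_{(S)},\hat w_{(S')})\big)_{S,S'\subset[k]}\ \Longrightarrow\ \big(D(u_S,u_{S'})\big)_{S,S'\subset[k]} .
\]
The histogram $\hat\nu$ converges in law to the random probability measure $\nu$ on $[0,4]$ determined by
\begin{equation}\label{eq:moments}
\E\prod_{i=1}^k\int f_i\,d\nu=\E\prod_{i=1}^kf_i\big(D(u_\emptyset,u_{\{i\}})\big)
\end{equation}
for all $k$ and all continuous $f_1,\dots,f_k$.
\end{theorem}

A sample therefore acts in two ways. It bends each minimum by a vanishing amount, which replaces $\ell$ by $M$. This effect is already present in the convex theory, and $q,m,V$ play the roles of $q,m,V^{(1)}$ in \citet{cui}. It also changes the ranking of the minima, and \eqref{eq:uS} selects the new winner. The numbers $q$ and $m$ are the limits of $\|\hat w\|^2$ and $\ip{\beta,\hat w}$. The pair $(V,\gamma)$ is determined by the derivatives in $\theta$ of the expected minimum, through \eqref{eq:chip} and \eqref{eq:chi}.

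\begin{remark}
Suppose $\gamma=c\,\delta_r$ with $c>0$. Then $\nu$ is supported on $\{0,r\}$, and the expected fraction of samples whose deletion causes a jump is
\[
\E\,\nu(\{r\})=1-\E\bigg[\frac1{\E_{\zeta'}\max\{1,e^{c(M(g)-M(g'))}\}}\bigg].
\]
Here $g=g_0+\sqrt{r/2}\,\zeta$, $g'=g_0+\sqrt{r/2}\,\zeta'$ and $g_0=m\tau+\sqrt{q-m^2-r/2}\,\zeta_0$, with independent standard Gaussians $\zeta_0,\zeta,\zeta'$. Indeed, the birth times of a Yule process form a Poisson process of intensity $Ece^{ct}dt$, where $E$ is a standard exponential variable. The displayed expectation is the probability that none of these individuals overtakes the root.
\end{remark}

\section{Consequences for influence diagnostics}\label{sec:cons}

\paragraph{Concentration or jumps ---} In the convex setting, two independent training sets give nearly the same histogram of influences. This property cannot coexist with macroscopic influences.

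\begin{corollary}\label{cor}
Work along the subsequence of Theorem \ref{thm:tree}, and let $\delta>0$ satisfy $\gamma(\{\delta\})=0$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item In Models I and II, all triples among $\hat w,\hat w_{(1)},\dots,\hat w_{(n)}$ simultaneously satisfy the ultrametric inequality, up to an error tending to $0$ in probability.
\item In Models I and II,
\[
\liminf\Pb\Big(\max_i\DFBETA_i\le n\delta\Big)\ge e^{-\gamma((\delta,4])}>0 .
\]
Hence the only possible deterministic limit of $\hat\nu$ is $\delta_0$.
\item In Model II, $\E\,\nu((\delta,4])>0$ if and only if $\gamma((\delta,4])>0$. Hence $\nu$ is deterministic if and only if $\gamma=0$.
\end{enumerate}
\end{corollary}

Suppose that $\gamma((\delta,4])>0$ in Model II. With probability bounded away from zero, no sample has $\DFBETA_i>n\delta$. Also with probability bounded away from zero, a positive fraction of the samples do. For those samples, any approximation of $\hat w_{(i)}$ by a vanishing correction to $\hat w$ fails.

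\paragraph{Sigmoid loss ---} The case $\gamma\ne0$ arises for a standard smoothing of the classification error, even with many samples per dimension.

\begin{proposition}\label{prop:example}
In Model II, let $W$ be the unit sphere, $P=0$, and $\ell(r)=1/(1+e^{Br})$. Let the labels follow the logistic model $\Pb(y=1\mid x)=1/(1+e^{-\lambda\ip{\beta,x}})$ with $\lambda>0$. If $\alpha\ge\alpha_0(\lambda)$ and $B\ge B_0(\alpha,\lambda)$, then every measure $\gamma$ given by Theorem \ref{thm:tree} is non-zero.
\end{proposition}

The proof shows that $\gamma=0$ would force the training margins to avoid an interval next to the decision boundary, and that this interval is too wide to be empty. The link between such gaps and replica symmetry breaking goes back to \citet{bouten}.

\subsection*{Conclusions}

We have described the minima of a generic non-convex risk at the precision of a single sample. They form a random ultrametric tree, and deleting a sample amounts to reranking this tree. Under Gaussian design this gives the limit law of the macroscopic influences, which is either trivial or random.

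\paragraph{Perspectives ---} Three questions remain open. First, we have not identified $(V,\gamma)$ as the solution of a Parisi-type variational problem, which is why the theorems are stated along subsequences. Second, although the perturbation \eqref{eq:h} is negligible for the average risk, it can change which minima are the lowest, and we make no claim for $h=0$. Third, our results concern exact minimizers, which need not be efficiently computable. It would be interesting to know which parts of the picture persist for gradient-based training.

\appendix

\section{Proof of Theorems \ref{thm:tree} and \ref{thm:law}}

\subsection{Notations and auxiliary results}

We write w.h.p.\ for ``with probability tending to one''. The constants $c,C>0$ do not depend on $n$. We put $s_p=s2^{-p}\theta_p$ and $h_p=s_p\xi_p$. For $\sigma\in W$, let $U_\sigma=\{w\in W:D(w,\sigma)<\delta\}$. We call $\sigma$ a \emph{$\delta$-minimum} of a function if it is the unique minimizer of that function on $U_\sigma$. Every $\delta$-minimum of $R$ belongs to the $\delta$-list.

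We use four classical facts about centered Gaussian fields $Z,Z'$ with continuous paths on a compact set \citep[see][]{adler}.
\begin{enumerate}[label=(G\arabic*),noitemsep]
\item \emph{Concentration.} If $\sup\Var Z\le v$ and $\Psi$ is $1$-Lipschitz for the supremum norm, then $\Var\Psi(Z)\le v$ and $\Pb(|\Psi(Z)-\E\Psi(Z)|>t)\le2e^{-t^2/(2v)}$.
\item \emph{Sudakov--Fernique.} If the increments of $Z$ have variances at most those of $Z'$, then $\E\max(Z+f)\le\E\max(Z'+f)$ for every deterministic continuous $f$.
\item \emph{Sudakov.} A set $A\subset\R^d$ of Gaussian width $\omega=\E\sup_{w\in A}\ip{b,w}$ is covered by $\exp(C\omega^2/\eps^2)$ balls of radius $\eps$.
\item \emph{Cameron--Martin.} If $Y$ is a linear combination of values of $Z$ and $f=\Cov(Z(\cdot),Y)$, then $\E\Psi(Z)=\E[\Psi(Z+f)e^{-Y-\Var Y/2}]$. The laws of $Z$ and $Z+f$ are equivalent, and $\Pb(Z\in A)\ge e^{-\Var Y}\Pb(Z+f\in A)^2$.
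\end{enumerate}

\subsection{Assumptions}

\begin{lemma}\label{lem:H}
Models I and II satisfy (H1) and (H2).
\end{lemma}

\begin{proof}
Replacing a sample changes $\min(L+f)$ by at most $1$. So (H2) follows from the Efron--Stein inequality, together with (G1) for the field $b_0$ in Model I.

In Model I, subtracting $\sqrt t\ip{b,\cdot}$ is equivalent in law to replacing $\kappa\sqrt n$ by $\sqrt{\kappa^2n+t}$. This changes the expected minimum by at most $t\,\E\|b_0\|/(2\kappa\sqrt n)\le Ct$.

In Model II, let $\perp$ denote projection orthogonally to $\beta$. The vectors $y_ix_i^\perp$ are i.i.d.\ standard Gaussians in $\beta^\perp$, independent of the $y_i\ip{\beta,x_i}$. Their mean $\bar x$ is independent of their deviations from $\bar x$. Adding $\sqrt t\,b^\perp/n$ to each of them is thus equivalent in law to multiplying $\bar x$ by $\sqrt{1+t/n}$. The second operation changes $L$ uniformly by at most $Ct\|\bar x\|$. By Taylor's formula, the first changes $L(w)$ by
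\[
-\sqrt t\,a(w)\ip{b^\perp,w}+O(t\|b\|^2/n),\qquad a(w)=\frac1n\sum_i|\ell'(y_i\ip{x_i,w})| .
\]
Hence $Y=\min L-\min(L-\sqrt t\,a\ip{b^\perp,\cdot})$ satisfies $\E Y\le Ct$. Evaluation at a minimizer of $L$ gives $\E Y_-\le C\sqrt t$, so $\E Y_+\le Ct$ for $t\ge1$.

Outside an event of probability $Ce^{-cn}$, the design matrix has operator norm at most $C\sqrt n$. Then, for every $w\in W$, half of the margins lie in a fixed compact interval, so $a(w)\ge c$. On this event $\min L-\min(L-c\sqrt t\ip{b^\perp,\cdot})\le Y_+$. The exceptional event and the component of $b$ along $\beta$ each contribute $O(\sqrt t)$ to the expectation. This proves (H1).
\end{proof}

\subsection{Concentration of summary statistics}

\begin{lemma}\label{lem:stat}
Every sequence of sample sizes has a subsequence along which, for almost every $\theta$, there are numbers $q,m,\chi_1,\chi_2,\dots$ with the following property. Fix $K$, $p\ge1$ and $a\ge0$, and let $F$ be an independent copy of $\xi_p$. Uniformly over the points $w$ at which $R-aF$ is within $K$ of its minimum, in probability,
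\begin{equation}\label{eq:stat}
\frac{(h_p+aF)(w)}{s_p^2+a^2}\to\chi_p,\qquad\|w\|^2\to q,\qquad\ip{\beta,w}\to m .
\end{equation}
Consequently, given $L$, $(h_j)_{j\ne p}$ and $h_p+aF$, at each such point
\begin{equation}\label{eq:response}
F(w)\text{ is Gaussian, with mean }a\chi_p+o(1)\text{ and variance at most }1 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\Phi_n(\theta)=s^{-2}(\E\min L-\E\min R)$ is convex. On the box $|\theta_p|\le6(3/2)^{p+1}$, the increments of the Gaussian part of $h$ have variance at most $2s^2D\sum_pp4^{-p}\theta_p^2\le Cs^2D$. There, (G2) and (H1) give $\Phi_n\le C$, and Jensen's inequality gives $\Phi_n\ge-C$. By convexity, the $\Phi_n$ are uniformly Lipschitz on $\prod_p[0,3]$ for the norm $\sup_p(2/3)^p|\theta_p|$, in which this set is compact. A subsequence converges uniformly to a convex function $\Phi$. By Fubini's theorem, all partial derivatives of $\Phi$ exist at almost every $\theta$. Fix such a $\theta$.

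Subtracting $aF$ from $R$ is equivalent in law to replacing $s_p$ by $(s_p^2+a^2)^{1/2}$, that is, $\theta$ by some $\theta^n\to\theta$. If $w$ is within $K$ of the minimum of $R_{\theta^n}$, then for every $j\ge-1$ and $\eta\in[-1/2,1/2]$,
\[
\eta\,\partial_{\theta_j}h(w)\le K+\min R_{\theta^n}-\min R_{\theta^n+\eta e_j}.
\]
By (H2) and (G1), both minima have standard deviation $O(\sqrt n+s)=o(s^2)$. Divide by $s^2$, let $n\to\infty$, and then let $\eta\to0$ from either side. This gives $s^{-2}\partial_{\theta_j}h(w)\to\partial_j\Phi(\theta)$ uniformly, which is \eqref{eq:stat} with
\begin{equation}\label{eq:chip}
\chi_p=4^p\,\partial_p\Phi(\theta)/\theta_p,\qquad q=\partial_{-1}\Phi(\theta),\qquad m=\partial_0\Phi(\theta).
\end{equation}
Finally, the conditional mean of $F$ given $h_p+aF$ is $a(h_p+aF)/(s_p^2+a^2)$, which proves \eqref{eq:response}.
\end{proof}

We fix this subsequence and this $\theta$ from now on.

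\begin{lemma}\label{lem:tight}
Fix $K,a,\eps>0$, and let $F$ be an independent copy of $\xi_1$. Then $\max(aF-G)$, the Gaussian width of $W_K$, and the $\eps$-covering number of $W_K$ are bounded in probability.
\end{lemma}

\begin{proof}
If $w$ minimizes $R-aF$, then $aF(\hat w)\le\max(aF-G)\le aF(w)$. The first claim follows from \eqref{eq:response}. By (G1), $\E[\max(F-G)\mid R]$ is also bounded in probability, and hence so is $\E[\max_{W_K}F\mid R]$. The increments of $F$ have variance $2(1-e^{-D})\ge D/4$, so (G2) and (G3) conclude.
\end{proof}

\paragraph{Two reductions ---} First, deleting $k$ samples changes $R$ by at most $k$, so Lemma \ref{lem:stat} holds for the reduced objective with the same constants. Lemma \ref{lem:tight} and Appendices \ref{app:shift}--\ref{app:local} use only that lemma and the independence of $L$ and $h$. They therefore hold for the reduced objective as well, with the same $V$ and $\gamma$.

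Second, we replace $W$ by a deterministic finite net. We take it so fine that w.h.p.\ all the fields under consideration vary by $o(1)$ between a point of $W$ and its nearest net point. Lemmas \ref{lem:stat} and \ref{lem:tight} remain valid. We will prove statements about distances between near-minimizers and about minimal values over well-separated classes, and will show that these values are distinct in the limit. Such statements are insensitive to $o(1)$ errors, so they transfer back to $W$. Henceforth $W$ is finite.

\subsection{A change of measure}\label{app:shift}

Call $\varphi(D)=\sum_{p=0}^{p_0}\varphi_pe^{-pD}$ an \emph{exponential polynomial}, and put $\chi(\varphi)=\sum_{p\ge1}\varphi_p\chi_p$. Such functions are dense in $C^1[0,4]$. For $\sigma\in W$, define
\[
T_\sigma R=R-\varphi(D(\cdot,\sigma)).
\]
Let $\Psi\ge0$ depend on $R$ only up to additive constants. Apply (G4) to each $h_p$ with $Y=\varphi_ph_p(\sigma)/s_p^2$, and sum over $\sigma$. We obtain
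\begin{equation}\label{eq:shift}
\E\sum_{\sigma\in W}\Psi(R,\sigma)=\E\sum_{\sigma\in W}\Psi(T_\sigma R,\sigma)\,\Lambda_\sigma,\qquad
\Lambda_\sigma=\exp\Big(-\sum_{p\ge1}\frac{\varphi_ph_p(\sigma)+\varphi_p^2/2}{s_p^2}\Big).
\end{equation}
The function $\Psi$ may also depend on independent auxiliary variables. By \eqref{eq:stat}, $\Lambda_\sigma\to e^{-\chi(\varphi)}$ in probability, uniformly on $W_K$.

\begin{lemma}
There are $V\ge0$ and a measure $\gamma$ on $(0,4]$, with $\int r\,\gamma(dr)<\infty$, such that
\begin{equation}\label{eq:chi}
\chi(\varphi)=-2V\varphi'(0)+\int(\varphi(0)-\varphi(r))\,\gamma(dr).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\varphi\le\varphi(0)$ on $[0,4]$. If $\sigma$ minimizes $R$, it also minimizes $T_\sigma R$. Taking for $\Psi$ the indicator that $\sigma$ is the unique minimizer gives $1\ge\E\Lambda_{\hat w}$, so $\chi(\varphi)\ge0$. The quotients $(\varphi(0)-\varphi(D))/(1-e^{-D})$ range over all exponential polynomials, and $\chi$ is a positive linear functional of this quotient. It is therefore represented by a unique finite measure on $[0,4]$. Let $2V$ be its mass at $0$, and let $(1-e^{-r})\gamma(dr)$ be the remainder.
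\end{proof}

Formula \eqref{eq:chi} extends $\chi$ continuously to $C^1[0,4]$. It also defines $\chi$ on bounded Borel functions that are constant near $0$. By dominated convergence, $\chi_p/(2p)\to V$ as $p\to\infty$.

\subsection{Ultrametricity}

Say that a $k\times k$ matrix $A$ is \emph{reachable} if, for every $\eps>0$, there is $K$ such that
\[
\limsup\Pb\big(\exists\,w_1,\dots,w_k\in W_K:\ \max_{i,j}|D(w_i,w_j)-A_{ij}|\le\eps\big)>0 .
\]
We describe such a tuple as being within $\eps$ of $A$. A reachable matrix is a matrix of squared Euclidean distances. Any compact set of non-reachable matrices has a neighborhood that is w.h.p.\ avoided by all tuples of $W_K$, for every $K$.

\begin{lemma}[Duplication]\label{lem:dup}
Let $A$ be reachable, with $k\ge2$ and $r=\min_{i<k}A_{ik}>0$. Then $A$ has a reachable extension of size $k+1$ with $A_{i,k+1}=A_{ik}$ for $i<k$ and $A_{k,k+1}\ge r$.
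\end{lemma}

\begin{proof}
Suppose not. The candidate extensions form a compact set. So there is $\eps\in(0,r/10)$ such that, for every $K'$, the following event holds w.h.p.
\begin{quote}
$\mathcal E_{K'}$: if $w_1,\dots,w_k,w\in W_{K'}$, and both $(w_1,\dots,w_{k-1},w_k)$ and $(w_1,\dots,w_{k-1},w)$ are within $5\eps$ of $A$, then $D(w,w_k)<r-5\eps$.
\end{quote}
We will raise the objective near $w_k$ by $J$ different amounts. Each resulting set of landscapes has probability bounded below, while the sets overlap a bounded number of times. For large $J$ this is impossible.

\paragraph{Selecting the last point ---} Let $F$ be an independent copy of $\xi_1$. We claim that there are $K,N,c>0$ such that, for infinitely many $n$, the following event has probability at least $c$.
\begin{quote}
$\mathcal A$: the function $R-F$ has a unique minimizer $\sigma$, which lies in $W_K$. There are \emph{companions} $w_1,\dots,w_{k-1}\in W_K$ with $(w_1,\dots,w_{k-1},\sigma)$ within $2\eps$ of $A$. The set $W_{2K+4}$ is covered by $N$ sets of Euclidean diameter $\eps/4$.
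\end{quote}
By reachability and Lemma \ref{lem:tight}, with probability at least some $c_0>0$ along a subsequence, there is a tuple $(w_1,\dots,w_k)$ in some $W_{K_0}$, chosen as a function of $R$ and within $\eps$ of $A$, such that $|F(w_k)|\le C$ and $\max(2F-G)\le C$. On this event, the minimizer $\sigma$ of $R-F-\lambda e^{-D(\cdot,w_k)}$ satisfies
\[
\tfrac12G(\sigma)+\lambda\big(1-e^{-D(\sigma,w_k)}\big)\le K_0+\tfrac32C ,
\]
by comparison with $w_k$. For a large fixed $\lambda$, this gives $\|\sigma-w_k\|\le\eps/4$ and $\sigma\in W_K$, with $K=2K_0+3C$. Moving a point by $\eps/4$ changes its squared distances by at most $\eps$. By (G4), applied conditionally on $R$, the minimizer of $R-F$ has the same properties with probability at least $c_0^2e^{-\lambda^2}$. Choosing $N$ large by Lemma \ref{lem:tight} proves the claim.

\paragraph{Raising a ball ---} Fix an integer $J$. Put $H_j=j(2K+5)$ for $j\le J$, and $K'=H_J+2K+4$. Choose exponential polynomials $\varphi^j$ such that
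\begin{gather*}
\varphi^j\le1\text{ on }[0,4],\qquad|\varphi^j(0)+H_j|\le1,\qquad|\varphi^j|\le1\text{ on }[r-2\eps,4],\\
\varphi^j\le\varphi^j(0)\text{ on }[0,r-5\eps],\qquad\chi(\varphi^j)\le1 .
\end{gather*}
To do so, take a smooth nondecreasing function equal to $-H_j$ on $[0,r-5\eps]$ and to $0$ on $[r-2\eps,4]$. It has $\chi\le0$. Subtract a small multiple of $D$, and approximate in $C^1$.

Given a function $R'$ and the field $F$, call $(j,\sigma)$ a \emph{preimage} if $R'+\varphi^j(D(\cdot,\sigma))$ and $F$ satisfy $\mathcal A\cap\mathcal E_{K'}$, with $\sigma$ as the selected point. Apply \eqref{eq:shift} to the indicator of this property and sum over $j$. For infinitely many $n$, the expected number of preimages of $(R,F)$ is at least
\begin{equation}\label{eq:many}
J\,(c/e-o(1)).
\end{equation}

\paragraph{Counting preimages ---} Fix $(R',F)$ and write $G'=R'-\min R'$. Consider a preimage $(j,\sigma)$, with objective $\tilde R=R'+\varphi^j(D(\cdot,\sigma))$, excess loss $\tilde G$ and companions $w_i$. We have $R'\ge\tilde R-1$ everywhere, and $|R'-\tilde R|\le1$ at the companions. Hence $-1\le\min R'-\min\tilde R\le K+1$, and
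\begin{equation}\label{eq:three}
G'(w_i)\le K+2,\qquad|G'(\sigma)-H_j|\le K+2,\qquad\tilde G\le G'+K+2 .
\end{equation}
In particular, if a preimage exists, then $\{G'\le K+2\}$ is covered by $N$ sets of diameter $\eps/4$. Fix one such cover. Label each preimage by the sets containing its $k-1$ companions.

Suppose $(j,\sigma)$ and $(j',\sigma')$ have the same label. Then $(w_1,\dots,w_{k-1},\sigma')$ is within $3\eps$ of $A$, and $\tilde G(\sigma')\le K'$ by \eqref{eq:three}. The property $\mathcal E_{K'}$ of $\tilde R$ gives $D(\sigma,\sigma')<r-5\eps$. Now $\sigma$ is the unique minimizer of $\tilde R-F$, and $\varphi^j\le\varphi^j(0)$ on $[0,r-5\eps]$. So $\sigma$ is the unique minimizer of $R'-F$ on $\{D(\cdot,\sigma)\le r-5\eps\}$. The same holds for $\sigma'$ on its own ball, whence $\sigma=\sigma'$. The second bound in \eqref{eq:three} then forces $j=j'$.

There are thus at most $N^{k-1}$ preimages. Since $N$ and $c$ do not depend on $J$, this contradicts \eqref{eq:many}.
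\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}(i)]
We conclude by the barycenter argument of \citet{panchenko}. By compactness, it suffices to exclude a reachable $3\times3$ matrix with $A_{12}>A_{13}\ge A_{23}$. Such a matrix has $A_{23}>0$. Apply Lemma \ref{lem:dup} repeatedly to the second and third points. We obtain a Euclidean configuration consisting of $w_1$ and two groups of $N$ points. Squared distances between groups are unchanged, and those within a group are at least $A_{23}$.

Let $\bar w_2,\bar w_3$ be the barycenters of the groups, and $v_2,v_3$ the mean squared distances to them. Then
\[
v_2,v_3\ge\tfrac12(1-1/N)A_{23},\qquad A_{23}=\|\bar w_2-\bar w_3\|^2+v_2+v_3 .
\]
So $\|\bar w_2-\bar w_3\|^2$ and $|v_2-v_3|$ are $O(1/N)$. Since $A_{1j}=\|w_1-\bar w_j\|^2+v_j$ for $j=2,3$, letting $N\to\infty$ gives $A_{12}=A_{13}$, a contradiction.
\end{proof}

\subsection{Identification of the limit}\label{app:ident}

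It suffices to prove Theorem \ref{thm:tree}(ii) along some further subsequence of any given subsequence. We may therefore assume that, for each integer $K$, the compact set $\{D(w,w'):w,w'\in W_K\}$ converges in law for the Hausdorff metric. By part (i) and Lemma \ref{lem:tight}, its limit has finitely many points above any positive level. Hence all but countably many $\delta>0$ almost surely avoid all these limits. We call such $\delta$ \emph{regular}.

Fix a regular $\delta$. By part (i), w.h.p.\ the relation $D<\delta$ is an equivalence relation on $W_K$. The squared distance between points of two different classes depends only on the classes, up to $o(1)$. The elements of the $\delta$-list in $W_K$ are the minimizers of the classes, and they are $\delta$-minima.

A \emph{configuration} is a set of points with mutual squared distances and real heights, with finitely many points below each level. We consider it up to relabeling, and normalize its lowest height to $0$. Configurations converge when their finite parts below almost every level converge. Let $X_n(R)$ be the configuration formed by the $\delta$-list, with heights $G$. By Lemma \ref{lem:tight}, we may assume that it converges in law to some $X$. This limit is ultrametric, and its non-zero squared distances exceed $\delta$.

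\begin{lemma}[Invariance]\label{lem:palm}
Let $\mathbf u=(u_1,\dots,u_k)$ range over tuples of distinct points of $X$. Let $\varphi^1,\dots,\varphi^k$ be bounded Borel functions, constant on $[0,\delta]$, which may depend measurably on the distance matrix of $\mathbf u$. Let $T_{\mathbf u}$ lower the height of each point $v$ by $\sum_j\varphi^j(D(v,u_j))$. Then, for every measurable $\Psi\ge0$,
\begin{equation}\label{eq:palm}
\E\sum_{\mathbf u}\Psi(X,\mathbf u)=\E\sum_{\mathbf u}e^{-\sum_j\chi(\varphi^j)}\,\Psi(T_{\mathbf u}X,\mathbf u).
\end{equation}
\end{lemma}

\begin{proof}
We first prove ``$\ge$'' for $k=1$ and $\varphi\in C^1$. Take $\Psi$ bounded and continuous, depending only on the points below some level $K$, and vanishing unless these points include $u$ and number at most $N$. An inequality for all such test functions implies the corresponding inequality of measures.

Let $\tilde\varphi$ be an exponential polynomial within $\eta/2$ of $\varphi(D)-\eta D$ in $C^1$. It decreases on $[0,\delta]$. So if $\sigma$ is a $\delta$-minimum of $R$, it is a $\delta$-minimum of $T_\sigma R=R-\tilde\varphi(D(\cdot,\sigma))$. By \eqref{eq:shift},
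\[
\E\sum_\sigma\Psi(X_n(R),\sigma)\ge\E\sum_\sigma\Psi(X_n(T_\sigma R),\sigma)\,\Lambda_\sigma ,
\]
where both sums run over the $\delta$-minima of $R$. Since $\tilde\varphi$ is bounded, the class structure of $R$ at a larger level $K$ describes all relevant points of $T_\sigma R$. The minimum over the class of a list element $w^j$ is lowered by $\tilde\varphi(D(w^j,\sigma))+o(1)$, and the distances between class minimizers change by $o(1)$. Let $n\to\infty$ and then $\eta\to0$, using Fatou's lemma on the right. This gives ``$\ge$''.

Applying this inequality to one marked point at a time gives ``$\ge$'' for every $k$. The map $T_{\mathbf u}$ preserves distances, so the $\varphi^j$ may be taken piecewise constant in the distance matrix of $\mathbf u$. For continuous $\Psi$, Fatou's lemma shows that the inequality survives bounded pointwise limits of the $\varphi^j$. It therefore holds for all bounded Borel choices. Finally, apply it to the functions $-\varphi^j$ and the test function $e^{-\sum_j\chi(\varphi^j)}\Psi(T_{\mathbf u}X,\mathbf u)$. This gives ``$\le$''.
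\end{proof}

\paragraph{No ties ---} Use \eqref{eq:palm} with $k=2$, $\varphi^1=a\mathbf 1_{\{D>\delta\}}$ and $\varphi^2=0$. This moves $u_1$ by $a$ relative to all other points. If two heights coincided with positive probability, every real $a$ would be a difference of heights with positive probability. A countable random set cannot have this property.

\paragraph{Transition rates ---} Fix $t\ge0$, and let $u_1,\dots,u_k$ be the points of height at most $t$, in increasing order. Put $r_1=\infty$ and $r_j=\min_{i<j}D(u_i,u_j)$. For a point $v$, define its \emph{attachment} to the first $j$ points as $e_j(v)=(i,r)$, where $r=\min_{i\le j}D(v,u_i)$ and $i$ is the smallest index attaining this minimum. By ultrametricity, the attachment determines all the distances, through $D(v,u_l)=\max\{r,D(u_i,u_l)\}$ for $l\le j$.

If $D(v,u_j)\ge r_j$, then $e_j(v)=e_{j-1}(v)$. If $D(v,u_j)<r_j$, then $e_j(v)=(j,D(v,u_j))$ and $e_{j-1}(v)=e_{j-1}(u_j)$. Let $f\ge0$ be a bounded Borel function of the attachment, vanishing when $r\le\delta$. Write $f_j=f(e_{j-1}(u_j))$, with $f_1=0$. Telescoping gives
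\[
f(e_k(v))=-\sum_{j=1}^k\varphi^j(D(v,u_j)),\qquad\varphi^j(D)=\mathbf 1_{\{D<r_j\}}\big(f_j-f(j,D)\big).
\]
The corresponding map $T_{\mathbf u}$ fixes $u_1,\dots,u_k$ and raises every other point $v$ by $f(e_k(v))$. Its cost is
\begin{equation}\label{eq:rate}
\rho(f):=\sum_j\chi(\varphi^j)=\sum_{j=1}^k\Big(\int_{(\delta,r_j)}f(j,r)\,\gamma(dr)+f_j\,\gamma([r_j,4])\Big).
\end{equation}
In \eqref{eq:palm}, let $\Psi$ be a function of the heights and distances of $\mathbf u$, multiplied by the indicator of the following event: $\mathbf u$ lists the points of height at most $t$ in increasing order, and every other $v$ has height above $t+f(e_k(v))$. We obtain
\[
\Pb\big(\text{every other }v\text{ has height above }t+f(e_k(v))\ \big|\ X\text{ up to height }t\big)=e^{-\rho(f)} .
\]
Take $f$ constant on the cells of a finite partition of the attachments. The waiting times for the cells are then independent exponentials, whose rates are their masses under the measure $\rho$. So the next point arrives at rate $k\gamma((\delta,4])$, with an independent attachment whose law is proportional to $\rho$. This holds for every $t$. Applying it at the first multiple of $2^{-l}$ after each arrival and letting $l\to\infty$ determines the law of $X$.

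By \eqref{eq:rate}, each $u_j$ produces new points at rate $\gamma(dr)$, for $r>\delta$, attached at squared distance $\min(r,r_j)$ from $u_j$. This is the process $\T_\delta$.

It remains to remove the regularity assumption. Let $\gamma(\{\delta\})=0$ and choose a regular $\delta'<\delta$. Almost surely, no squared distance in $\T_{\delta'}$ equals $\delta$. So $\delta$ is itself regular, and Theorem \ref{thm:tree}(ii) follows.\qed

\subsection{Leave-one-out approximation inside a class}\label{app:local}

In this subsection, $o(1)$ denotes an error that tends to $0$ in probability when first $n\to\infty$ and then $\delta\to0$ through non-atoms of $\gamma$. An event is \emph{typical} if its probability tends to one in the same order of limits. Let $I(z)=\|z\|^2/(2V)$ on $\R^k$. When $V=0$, this means $I(0)=0$ and $I=\infty$ elsewhere.

\begin{lemma}\label{lem:local}
Fix $K,k,\Lambda$. Let $b_1,\dots,b_k$ be independent standard Gaussian vectors, independent of $R$, and put $z_\sigma(w)=(\ip{b_j,w-\sigma})_{j\le k}$. Uniformly over the elements $\sigma\in W_K$ of the $\delta$-list and over all $\Lambda$-Lipschitz functions $f:\R^k\to\R$,
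\begin{equation}\label{eq:local}
\min_{w\in U_\sigma}\{G(w)+f(z_\sigma(w))\}=G(\sigma)+\min_z\{I(z)+f(z)\}+o(1).
\end{equation}
Moreover, uniformly also in $w\in U_\sigma$,
\begin{equation}\label{eq:local2}
G(w)+f(z_\sigma(w))\ge G(\sigma)+\min_z\{I(z)+f(z)+\|z-z_\sigma(w)\|\}-o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $N_\delta(K)$ be the number of list elements in $W_K$. Its limit law has mean $e^{K\gamma((\delta,4])}$. Since $\int r\,\gamma(dr)<\infty$, we have $\delta\gamma((\delta,4])\to0$, and hence
\begin{equation}\label{eq:few}
\delta\log N_\delta(K)=o(1).
\end{equation}
By a union bound, any $N_\delta(K)$ conditionally centered sub-Gaussian variables with variance parameter $O(\delta)$ are therefore uniformly $o(1)$.

\paragraph{Response to a short-range field ---} Fix $\eta\in(0,1/4)$, let $p=\lfloor\eta/\delta\rfloor$, and let $F$ be an independent copy of $\xi_p/\sqrt{2p}$. Its variance is $O(\delta)$. Fix $a>0$. By \eqref{eq:response}, at the near-minimizers of $R'=R-aF$, the conditional mean of $F$ is $a\chi_p/(2p)+o(1)=aV+o(1)$. Put
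\[
\Gamma(a)=\max_W(aF-G),\qquad\Gamma_\sigma(a)=G(\sigma)+\max_{U_\sigma}(aF-G),
\]
and let $w_\sigma$ attain the second maximum. Typically, $|aF(\sigma)|\le1$ for all the list elements under consideration. As in Lemma \ref{lem:tight}, typically also $-1\le\Gamma(a)\le C$ and $\Gamma(2a)\le C$, with $C=4a^2V+1$.

The excess loss of $R'$ is $G'=G-aF+\Gamma(a)$. Thus $G'(w_\sigma)\le G'(\sigma)\le K':=K+1+C$. Any $w$ with $G'(w)\le K'$ satisfies
\[
G(w)=2(G-aF)(w)-(G-2aF)(w)\le K'':=2K'+2+C .
\]
Since $D<\delta$ is an equivalence relation on $W_{K''}$, each $w_\sigma$ is a $\delta$-minimum of $R'$. The $\delta$-minima of $R'$ with $G'\le K'$ lie in distinct classes of $W_{K''}$, so there are at most $N_\delta(K'')$ of them. They are also determined by $R'$. Hence \eqref{eq:response} and \eqref{eq:few} give
\[
F(w_\sigma)=aV+o(1),\qquad\text{uniformly in }\sigma .
\]
The function $\Gamma_\sigma$ is convex, with subgradient $F(w_\sigma)$ at $a$. At $0$ it vanishes and has subgradient $F(\sigma)=o(1)$. Integrating over a fine finite grid gives $\Gamma_\sigma(a)=Va^2/2+o(1)$. By (G1) and \eqref{eq:few}, the same holds for $\E[\Gamma_\sigma(a)\mid R]$.

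\paragraph{Response to a linear field ---} Let
\[
\psi_\sigma(a)=G(\sigma)+\E_b\max_{w\in U_\sigma}\{a\ip{b,w-\sigma}-G(w)\}.
\]
On $U_\sigma$ we have $D\le4\delta$, so the increments of $F$ have variance $(1-e^{-pD})/p\in[(1-2\eta)D,D]$. By (G2),
\[
\psi_\sigma\big(a\sqrt{1-2\eta}\big)\le\E[\Gamma_\sigma(a)\mid R]\le\psi_\sigma(a).
\]
Since $\eta$ is arbitrary, $\psi_\sigma(a)=Va^2/2+o(1)$. For a vector $a\in\R^k$, define
\[
Q_\sigma(a)=G(\sigma)+\max_{w\in U_\sigma}\{\ip{a,z_\sigma(w)}-G(w)\}.
\]
Its conditional mean is $\psi_\sigma(\|a\|)$, and its Gaussian field has variance at most $\|a\|^2\delta$. By (G1) and \eqref{eq:few}, $Q_\sigma(a)=V\|a\|^2/2+o(1)$. By convexity, this holds uniformly for $\|a\|\le\Lambda+1$.

\paragraph{Convex duality ---} For every $w\in U_\sigma$,
\begin{align*}
G(w)-G(\sigma)&\ge\max_{\|a\|\le\Lambda+1}\{\ip{a,z_\sigma(w)}-V\|a\|^2/2\}-o(1)\\
&=\min_z\{I(z)+(\Lambda+1)\|z-z_\sigma(w)\|\}-o(1).
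\end{align*}
Since $f$ is $\Lambda$-Lipschitz, this proves \eqref{eq:local2} and the lower bound in \eqref{eq:local}.

Conversely, $I+f$ has a minimizer of the form $Va$ with $\|a\|\le\Lambda$. Let $w$ attain $Q_\sigma(a)$. Then $z_\sigma(w)$ is a subgradient of $Q_\sigma$ at $a$, so $z_\sigma(w)=Va+o(1)$. Therefore $G(w)-G(\sigma)=\ip{a,z_\sigma(w)}-Q_\sigma(a)=I(Va)+o(1)$, which gives the upper bound.
\end{proof}

\subsection{Convergence of the distribution of DFBETAs}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Fix $k$. We apply the preceding results to $R^\circ=R-\sum_{j\le k}\ell_j$, so that $G$, $W_K$ and the lists now refer to $R^\circ$. Because the losses are bounded, only a fixed sublevel set $W_K$ matters below.

\paragraph{Restoring the samples ---} Let $b_j=y_jx_j^\perp+\zeta_j\beta$, with independent standard Gaussians $\zeta_j$. The $b_j$ are standard Gaussian vectors, independent of $R^\circ$. By \eqref{eq:stat}, $\ip{\beta,w-\sigma}\to0$ uniformly on sublevel sets. There,
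\[
y_j\ip{x_j,w}=y_j\ip{x_j,\sigma}+\ip{b_j,w-\sigma}+o(1).
\]
Lemma \ref{lem:local} is uniform in $f$, so we may take $f(z)=\sum_{j\in[k]\setminus S}\ell(y_j\ip{x_j,\sigma}+z_j)$. This gives, uniformly over the elements $\sigma\in W_K$ of the $\delta$-list,
\begin{equation}\label{eq:restore}
\min_{U_\sigma}\Big(G+\sum_{j\in[k]\setminus S}\ell_j\Big)=G(\sigma)+\sum_{j\in[k]\setminus S}M(y_j\ip{x_j,\sigma})+o(1).
\end{equation}
Given $R^\circ$, the margin $y_j\ip{x_j,\sigma}$ is the sum of $y_j\ip{\beta,x_j}\ip{\beta,\sigma}$ and an independent centered Gaussian field. By \eqref{eq:stat}, this field has covariance
\[
\ip{\sigma^\perp,\sigma'^\perp}=q-m^2-\tfrac12D(\sigma,\sigma')+o(1).
\]
By Theorem \ref{thm:tree}, the $\delta$-list and its margins converge jointly to $\T_\delta$ and the fields $g^1,\dots,g^k$. In particular, \eqref{eq:field} is a covariance on $\T=\bigcup_\delta\T_\delta$.

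\paragraph{Locating the minimizers ---} Fix a non-atom $\delta_0$ of $\gamma$. Partition $\T$ into classes according to the last ancestor in $\T_{\delta_0}$, where an individual counts as its own ancestor. Consider the infimum of the objective \eqref{eq:uS} over each class. It equals the birth time of the founder of the class, plus a bounded term that does not depend on the birth times in $\T_{\delta_0}$. Given everything else, differences of these birth times have densities. So almost surely exactly one class is optimal, and by local finiteness it wins by a positive amount. Letting $\delta_0\to0$ shows that all minimizing sequences are Cauchy with a common limit $u_S$.

Each class of $W_K$ at resolution $\delta_0$ is a union of classes at resolution $\delta<\delta_0$. Take the minimum of \eqref{eq:restore} over these, let $n\to\infty$, and then let $\delta\to0$. The minima of the restored objectives over the $\delta_0$-classes converge in law to the infima above, jointly in $S$ and jointly with the distances between classes. Since there are no ties, the classes containing the $\hat w_{(S)}$ converge jointly to those containing the $u_S$. These classes determine all squared distances to within $\delta_0$. Letting $\delta_0\to0$ proves the first assertion.

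\paragraph{The histogram ---} By exchangeability of the samples,
\[
\E\prod_{i=1}^k\int f_i\,d\hat\nu=\E\prod_{i=1}^kf_i\big(D(\hat w,\hat w_{(i)})\big)+O(1/n).
\]
The space of probability measures on $[0,4]$ is compact, and these products span a dense algebra of continuous functions on it. Hence $\hat\nu$ converges in law, and its limit is determined by \eqref{eq:moments}.
\end{proof}

\section{Proofs for Section \ref{sec:cons}}

\subsection{Proof of Corollary \ref{cor}}

Since $0\le\ell_i\le1$, all leave-one-out fits lie in $W_1$. This proves (i). If $G(w^2)>1$, or if the $\delta$-list has no second element, then $W_1$ lies within squared distance $\delta$ of $\hat w$. This event has limiting probability $e^{-\gamma((\delta,4])}$, which proves (ii) and the ``only if'' part of (iii).

Suppose now that $\gamma((\delta,4])>0$, and take $k=1$ in Theorem \ref{thm:law}. Then $u_{\{1\}}$ is the root $o$, and $u_\emptyset$ minimizes $t_u+M(g_u)$. The function $M$ has the same limits at $\pm\infty$ as $\ell$. With positive probability, some $u\in\T_\delta\setminus\{o\}$ has $t_u<\ell(-\infty)-\ell(+\infty)$. Condition on such a tree.

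The width bound of Lemma \ref{lem:tight} passes to the limit on each $\T_{\delta'}$, uniformly in $\delta'$. So $Z$ is almost surely bounded on $\{v:t_v\le1\}$. Add to $Z$ the function
\[
v\longmapsto a\Cov(Z_v,Z_u-Z_o)=\tfrac a2\big(D(v,o)-D(v,u)\big).
\]
As $a\to\infty$, it tends to $+\infty$ at $u$, and to $-\infty$ uniformly on $\{v:D(v,o)\le\delta\}$. For large $a$, the individual $u$ therefore beats this entire class with positive probability. By (G4), the same holds without the shift. Hence $\E\,\nu((\delta,4])=\Pb(D(u_\emptyset,o)>\delta)>0$. Together with (ii), this shows that $\nu$ is not deterministic.\qed

\subsection{Proof of Proposition \ref{prop:example}}

In this proof, $c$ and $C$ depend only on $\lambda$. Given a small $\eps\le1/32$, to be chosen after $\alpha$, take $B$ so large that $\ell\ge1-\eps$ on $(-\infty,-\eps]$ and $\ell\le\eps$ on $[\eps,\infty)$.

The variable $\tau=y\ip{\beta,x}$ has a positive Lipschitz density, and $e_*=\Pb(\tau<0)$ is the Bayes error. For any unit vector $w$, the margin $y\ip{x,w}$ of a fresh sample is negative with probability at least $e_*$. Its density is at most $1$ everywhere and at least $c$ on $[-1,0]$.

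\paragraph{The training loss is below the Bayes error ---} Let $\vartheta=\alpha^{-1/2}$. Let $v$ be the unit vector along $\sum_{i:|\ip{\beta,x_i}|\le\vartheta}y_ix_i^\perp$, and consider the normalization of $\beta+\vartheta v$. Separating the term $i=1$ from this sum shows that the margin of the first sample converges in law to
\[
\frac{\tau+\vartheta\zeta+\vartheta a\mathbf 1_{\{|\tau|\le\vartheta\}}}{\sqrt{1+\vartheta^2}},\qquad a=\big(\alpha\,\Pb(|\tau|\le\vartheta)\big)^{-1/2}\asymp\alpha^{-1/4},
\]
where $\zeta$ is an independent standard Gaussian. This variable is negative with probability
\[
\Pb(\tau+\vartheta\zeta<0)-\Pb\big(|\tau|\le\vartheta,\ -\vartheta a\le\tau+\vartheta\zeta<0\big)\le e_*+C\vartheta^2-c\vartheta a .
\]
Compare $\hat w$ with this vector, and use $\E\sup|h|=o(n)$ and exchangeability. For $\alpha$ large and then $\eps$ small,
\begin{equation}\label{eq:train}
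\limsup\E\,\ell(y_1\ip{x_1,\hat w})\le e_*-c\alpha^{-3/4}.
\end{equation}

\paragraph{If $\gamma=0$, the margins have a gap ---} Suppose $\gamma=0$, so that $\T$ consists of the root alone. Apply \eqref{eq:local} and \eqref{eq:local2} with $k=1$, as in the proof of Theorem \ref{thm:law}. The pair $(y_1\ip{x_1,\hat w_{(1)}},y_1\ip{x_1,\hat w})$ is tight. In any limit $(g,r)$, the variable $g$ is distributed as the margin of a fresh sample, and $r$ attains the minimum defining $M(g)$. If $V=0$, then $r=g$, which contradicts \eqref{eq:train} for small $\eps$. So $V>0$.

These minimizers are nondecreasing in $g$ and satisfy $0\le r-g\le\sqrt{2V}$. Hence there is a finite $g_0\le-\eps$ such that $r>-\eps$ when $g>g_0$, and $r\le-\eps$ when $g<g_0$. Therefore
\[
\E\,\ell(r)\ge(1-\eps)\,\Pb(g<g_0)\ge e_*-|g_0|-\eps ,
\]
and \eqref{eq:train} gives $|g_0|\ge c\alpha^{-3/4}$ for small $\eps$.

For $g<g_0$, comparison with the candidate $\eps$ gives $1-\eps\le\eps+(\eps-g)^2/(2V)$. Letting $g\uparrow g_0$ yields $2V\le8g_0^2$. Comparison with the candidate $g$ then gives $r-g\le\sqrt{2V\eps}\le|g_0|/2$. So almost surely $r\notin(g_0/2,-\eps)$. For small $\eps$, there is thus a closed interval $J\subset[-1,0]$ of length $c\alpha^{-3/4}$ such that, along a subsequence,
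\begin{equation}\label{eq:gap}
\Pb(y_1\ip{x_1,\hat w}\in J)\longrightarrow0 .
\end{equation}

\paragraph{The gap is too wide ---} The sets $\{(x,y):y\ip{x,w}\in J\}$, indexed by unit vectors $w$, have VC dimension $O(d)$. Each has probability $p_w\ge c\alpha^{-3/4}$. Let $\hat p_w$ be their empirical frequencies. The Vapnik--Chervonenkis relative deviation inequality \citep[Theorem 5.1]{bbl} gives, w.h.p.\ and simultaneously for all $w$,
\[
p_w-\hat p_w\le C\sqrt{p_w\,\frac{\log\alpha}{\alpha}} .
\]
For large $\alpha$, this yields $\hat p_w\ge p_w/2$ for all $w$, including $\hat w$. By exchangeability, the probability in \eqref{eq:gap} equals $\E\,\hat p_{\hat w}$, which is then bounded away from zero. This contradiction proves that $\gamma\ne0$.\qed

\end{document}
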